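\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\cl}{\operatorname{clip}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\begin{document}

\title{Narrow locally connected ReLU networks of quasi-polynomial depth\\ inherit every error estimate of fully connected ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare fully connected ReLU networks on $[0,1]^n$, of width $N$, depth $L$ and arbitrary real weights, with networks in which each node sees three neighboring nodes. We show that local networks of width $n+O(1)$ and depth $\operatorname{poly}(n,N,L)\,(4N)^{\lceil\log_2L\rceil}$ approximate every target at least as well. This depth does not depend on the accuracy, the target or the weights. For almost every choice of biases, the fully connected network is exactly equal to a local one of such a depth and of width $3n+O(1)$. In fixed dimension, bounded width and quasi-polynomial depth give exact equality for every network. The previous bound for exact simulation was exponential in $L$.
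\end{abstract}

\section{Introduction}
A ReLU network with one hidden layer approximates every continuous function on a cube, and so does a deep network whose width is slightly above the input dimension \cite{HS}. Quantitative estimates are usually proved for one architecture and one class of targets at a time. For fully connected networks, see \cite{Yar,LSYZ}; for convolutional networks, see \cite{Zhou}. Kang and Moon \cite{KM} estimate the error of a locally connected network on $C^1$ functions, and conclude from their bound that depth is a more efficient resource than width. Behind such results lies a question that does not refer to a class of targets: if a network must be local and narrow, how much depth does it need in order to lose nothing?

Lu et al.\ \cite{Lu} asked whether the cost of giving up width is polynomial or exponential. The closest work to ours is that of Vardi, Yehudai and Shamir \cite{VYS}. They round the hidden values to finitely many digits and pack the digits into a few nodes. This gives a polynomial simulation that is accurate on most inputs, with a size that grows with the accuracy and with the magnitude of the weights. They also give an exact simulation, of width $O(n+L)$ and depth $(2N)^{O(L)}$, and ask whether it can be improved or matched by a lower bound. Rounding cannot answer this, since neither the weights nor the inputs have finitely many digits. In the opposite direction, Brunck et al.\ \cite{Two} recently showed that two hidden layers of unrestricted width simulate every ReLU network exactly.

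Our contributions are the following.
\begin{itemize}
\item At quasi-polynomial depth, locally connected networks of width $n+O(1)$ have a best approximation error no larger than that of fully connected networks, for every target. Thus giving up width never has an exponential cost, however high the accuracy.
\item The simulation can be made exact, at quasi-polynomial depth and width $O(n)$, for almost every network in every dimension and for every network in fixed dimension. In these cases there is no exponential lower bound in the question of \cite{VYS}.
\item We trace the quasi-polynomial factor to the formula size of iterated matrix multiplication. For simulations that copy the given weights, removing it is equivalent to an open problem of algebraic complexity.
\end{itemize}

The idea is to store which nodes are active, and to recompute the value of a node from this pattern whenever it is needed. The recomputation uses the three-register programs of Ben-Or and Cleve \cite{BC}, and the pattern is read by bit extraction \cite{BMM}. The main difficulty is that the pattern is a discontinuous function of the input. We therefore compute it in stages, and multiply the bits of each stage by the error left by the previous stage.

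\subsection{Notations}
Let $\sigma(t)=\max\{t,0\}$, applied entrywise to vectors, and let $\|\cdot\|_\infty$ be the maximum norm. The class $\mathcal F(L,N)$ consists of the functions
\begin{equation}\label{eq:net}
f=W_{L+1}\circ\sigma\circ W_L\circ\cdots\circ\sigma\circ W_1:[0,1]^n\to\RR,
\end{equation}
where the $W_i$ are affine maps with arbitrary real coefficients and each of the $L$ hidden layers has $N$ nodes. A network is \emph{locally connected} if, in every $W_i$, the $(l,m)$ entry of the weight matrix vanishes for $|l-m|>1$. This includes the first and the last map. We write $\mathcal L(T,w)$ for the functions of locally connected networks with $T$ hidden layers of width $w$. These classes increase with $T$ and $w$. Throughout,
$$
M=NL+1,\qquad \Lambda=(4N)^{\lceil\log_2L\rceil}.
$$
The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Constants named $K$ may depend on $f$. They affect the weights of our networks but never their size.

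\section{Main Results}

\begin{thm}\label{thm:error}
Let $n,L,N\ge1$ and $T=Cn^4M^3\Lambda$. Every $f\in\mathcal F(L,N)$ is a uniform limit of functions in the single class $\mathcal L(T,n+C)$. Consequently, every continuous $F:[0,1]^n\to\RR$ satisfies
\begin{equation}\label{eq:estimate}
\inf_{g\in\mathcal L(T,n+C)}\|F-g\|_\infty\le\inf_{f\in\mathcal F(L,N)}\|F-f\|_\infty .
\end{equation}
\end{thm}

The same inequality follows in $L^p$ of any finite measure on the cube. With slightly more width, the limit is attained.

\begin{thm}\label{thm:exact}
Let $f\in\mathcal F(L,N)$ be given by \eqref{eq:net}.
\begin{enumerate}
\item[(i)] For any weight matrices, and for all bias vectors in $\RR^M$ outside a finite union of hyperplanes,
$$f\in\mathcal L\bigl(Cn^3M^3\Lambda,\ 3n+C\bigr).$$
\item[(ii)] For all weights and biases,
$$f\in\mathcal L\bigl(Cn^4M^{n+3}\Lambda,\ Cn\bigr).$$
\end{enumerate}
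\end{thm}

For example, let $n$ be fixed and $L=N$. The exact simulation of \cite{VYS} has width $O(N)$ and depth $2^{O(N\log N)}$, while Theorem \ref{thm:exact} gives bounded width and depth $2^{O(\log^2N)}$ as $N\to\infty$.

The next statement explains the factor $\Lambda$. Let $\Phi(N,L)$ be the least size of an arithmetic formula over $\RR$ for one entry of a product of $L$ matrices of size $N\times N$ with indeterminate entries. Whether $\Phi$ is polynomially bounded is the problem $\mathrm{VF}=\mathrm{VBP}$, and the expected answer is no.

\begin{prop}\label{prop:formula}
In Theorems \ref{thm:error} and \ref{thm:exact}, $\Lambda$ may be replaced by $(2\Phi(N,L))^{C}$. Conversely, let $n=1$ and $L\ge2$, and let $f_\theta\in\mathcal F(L,N)$ have parameter vector $\theta$. Suppose that, on a nonempty open set of positive $\theta$, the function $f_\theta$ is computed by a network of width $w$ and depth $T$ whose parameters are affine functions of $\theta$. Then
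$$\Phi(N,L-1)\le CN^2L\,(2w)^{\lceil\log_2(T+1)\rceil}.$$
Simulations of this kind with bounded width and polynomial depth exist if and only if $\Phi$ is polynomially bounded.
\end{prop}

Appendix \ref{app} contains its proof.

\begin{rmk}
We do not obtain a polynomial bound, and Proposition \ref{prop:formula} does not exclude one for simulations that depend nonlinearly on $\theta$. We do not know whether the factor $M^n$ is needed for exact equality at the exceptional biases. Our networks do not share weights between nodes, and their weights may be very large.
\end{rmk}

\section{Proof}

Number the $M$ hidden and output nodes of $f$ layer by layer. Their pre-activations $z=z(\xx)\in\RR^M$ satisfy
$$
z=a+B\sigma(z),\qquad a=A\xx+b,\qquad f=z_M .
$$
Here $b$ collects the biases, $A$ contains the input weights, and $B$ is the strictly lower triangular matrix of weights between consecutive layers. For a \emph{pattern} $s\in\{0,1\}^M$, put $S=\operatorname{diag}(s)$ and
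$$
z^s=(I-BS)^{-1}a,\qquad G^s=(I-BS)^{-1}B,\qquad e(s)=\|\sigma(z^s)-Sz^s\|_1 .
$$
Thus $z^s$ is an affine function of $\xx$, obtained by switching the nodes on and off according to $s$. We have $G^s_{ji}=0$ unless $i$ lies in an earlier layer than $j$. Both $G^s_{ji}$ and $z^s_j$ depend only on the bits of layers before $j$. For any patterns $s,s'$,
\begin{align}
z&=a+G^s\bigl(Sa+\sigma(z)-Sz\bigr),\label{eq:true}\\
z^{s'}&=z^s+G^{s'}(S'-S)z^s.\label{eq:update}
\end{align}
These are checked by multiplying by $I-BS$ and $I-BS'$, respectively. Entrywise,
$$|z-z^s|\le|B|\,|z-z^s|+|B|\,|\sigma(z^s)-Sz^s|,$$
and $|B|$ is nilpotent. Hence there is $K_0\ge1$ such that, on the cube and for all $s$,
\begin{equation}\label{eq:K0}
\|z-z^s\|_\infty\le K_0e(s),\qquad \|a\|_\infty\le K_0,\qquad\|z\|_\infty\le K_0 .
\end{equation}

\subsection{Building blocks}
As in \cite{KL}, we view the nodes of a narrow layer as registers. A \emph{program} acts on $m$ real registers. The first $n$ hold $\xx$ and the others start at zero. It is a fixed list of instructions of the forms
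$$
\rho\leftarrow\alpha\rho+\beta\rho'+\gamma\qquad\mbox{and}\qquad\rho\leftarrow\sigma(\rho),
$$
with real constants $\alpha,\beta,\gamma$. All loops and recursive calls below have fixed lengths and are written out in full. Every register is at all times a continuous piecewise affine function of $\xx$.

\begin{lem}\label{lem:local}
The output of a program with $m$ registers and $\tau\ge1$ instructions belongs to $\mathcal L(Cm\tau,m)$.
\end{lem}

The proof is in Appendix \ref{app}. For $u\ge0$, the function
$$\cl(v,u)=\sigma(v+u)-\sigma(v-u)-u$$
is the projection of $v$ onto $[-u,u]$. In particular $\cl(v,0)=0$ for every $v$, and
\begin{equation}\label{eq:gate}
\cl(v,Ks_jr)=s_jv\qquad\mbox{if } s_j\in\{0,1\}\mbox{ and }|v|\le Kr .
\end{equation}

We say that $s$ is \emph{stored at amplitude} $r\ge0$ if two registers hold $r$ and $P=r\sum_j2^{-j}s_j$. At amplitude zero, the same two values store every pattern. To read $s_jr$, copy $P$ to $Q$ and repeat $j$ times
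$$
Q\leftarrow2Q,\qquad \beta\leftarrow\sigma\bigl(r-2^M\sigma(r-Q)\bigr),\qquad Q\leftarrow Q-\beta .
$$
After the doubling in round $i$ we have $Q=r(s_i+q)$ with $0\le q\le1-2^{-M}$, so that $\beta=s_ir$. Reading takes $O(M)$ instructions.

\begin{lem}\label{lem:mul}
For any $K>0$ and nodes $i,j$, there is a program with $O(M\Lambda)$ instructions and $O(1)$ additional registers that returns $G^s_{ji}v$ whenever $s$ is stored at amplitude $r$ and $|v|\le Kr$. The program does not depend on $s$, $r$ or $v$.
\end{lem}

\begin{proof}
We apply the method of \cite{BC}. Take three registers. For distinct registers $\rho,\rho'$ among them, call the updates
$$\rho\leftarrow\rho\pm B_{lk}\rho'\qquad\mbox{and}\qquad\rho\leftarrow\rho\pm B_{lk}s_k\rho'$$
elementary. Suppose that $j$ lies $h\ge1$ layers after $i$. We claim that $(4N)^{\lceil\log_2h\rceil}$ elementary updates suffice to add $\pm G^s_{ji}\rho'$, or $\pm G^s_{ji}s_i\rho'$, to $\rho$ while leaving the other two registers unchanged.

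This is clear for $h=1$. For $h\ge2$ we have $G^s_{ji}=\sum_k(G^s_{jk}s_k)G^s_{ki}$, where $k$ runs over the layer $\lfloor h/2\rfloor$ steps after $i$. Multiplying by $s_i$ gives the corresponding formula for $G^s_{ji}s_i$. If $\rho''$ is the third register, the four steps
$$
\rho\leftarrow\rho-p\rho'',\quad \rho''\leftarrow\rho''+q\rho',\quad
\rho\leftarrow\rho+p\rho'',\quad \rho''\leftarrow\rho''-q\rho'
$$
add $pq\rho'$ to $\rho$ and restore $\rho''$. Thus $4N$ recursive calls with gaps at most $\lceil h/2\rceil$ suffice, and the claim follows.

Since $h\le L$, at most $\Lambda$ elementary updates turn $(0,v,0)$ into $(G^s_{ji}v,v,0)$. During this computation the registers are bounded by $(1+\max|B_{lk}|)^\Lambda Kr$. Each update is therefore carried out by reading $s_kr$ and using \eqref{eq:gate} with this larger constant.
\end{proof}

Bits will be produced by the \emph{test}
$$
H_\varepsilon(v,r)=\varepsilon^{-1}\bigl(\sigma(v-\varepsilon r)-\sigma(v-2\varepsilon r)\bigr).
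$$
For $r\ge0$ it equals $0$ if $v\le\varepsilon r$ and $r$ if $v\ge2\varepsilon r$. If $\varepsilon r<v<2\varepsilon r$, its value lies strictly between $0$ and $r$, and we call the test \emph{ambiguous}. Whenever a test returns $\beta$, our programs add $\sigma(\min\{\beta,r-\beta\})$ to a \emph{penalty} register $p$. Then $p\ge0$, and the first ambiguous test makes $p$ permanently positive. We shall need no information on what a program does after that test.

Running shifted copies to remove an exceptional region is an idea used in \cite{LSYZ}. The following version loses no accuracy.

\begin{lem}\label{lem:glue}
Let $\delta\ge0$, and let $u_c$ and $p_c\ge0$ be finitely many continuous piecewise affine functions on the cube. Suppose that $|u_c-f|\le\delta$ wherever $p_c=0$, and that at every point some $p_c$ vanishes. Then, for $K$ large enough,
$$\bigl\|\max_c(u_c-Kp_c)-f\bigr\|_\infty\le\delta .$$
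\end{lem}

\begin{proof}
Triangulate the cube so that $f$ and all $u_c,p_c$ are affine on each simplex. At a vertex, $u_c-Kp_c\le f+\delta$ holds by assumption if $p_c=0$, and for large $K$ otherwise. Hence it holds everywhere. An index with $p_c(\xx)=0$ shows that the maximum is at least $f(\xx)-\delta$.
\end{proof}

If programs compute the pairs $(u_c,p_c)$, we run them one after another in the same registers, clearing these in between. The running maximum takes $O(1)$ further registers.

\subsection{Generic biases}
We first prove Theorem \ref{thm:exact}(i), for which the amplitude $1$ is enough.

Fix a pattern $s$ and a set of $n+1$ nodes, and let $R$ consist of the corresponding rows of $(I-BS)^{-1}$. Choose $\lambda\ne0$ with $\lambda^{\mathsf T}RA=0$. If these entries of $z^s$ vanish at a common point, then $\lambda^{\mathsf T}Rb=0$. This equation defines a hyperplane of biases, because $R$ has full row rank. We exclude all these finitely many hyperplanes.

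At each point, $z=z^s$ for the true activation pattern $s$. So at most $n$ entries of $z$ vanish there. By compactness, there is $\varepsilon_0>0$ such that at every point of the cube at most $n$ nodes satisfy $|z_j|\le\varepsilon_0$.

Fix $\varepsilon\le\varepsilon_0/2$, and let $s_j=1$ if and only if $z_j>\varepsilon$. Our program visits the nodes in order. As long as no test has been ambiguous, it holds the following data on reaching node $j$:
\begin{itemize}
\item the bits $s_i$ for $i<j$, stored at amplitude $1$, with the later bits set to zero;
\item the pairs $(i,\sigma(z_i))$ for the nodes $i<j$ with $|z_i|\le\varepsilon$, in $n$ slots $(\nu_k,y_k)$ of two registers each. Unused slots come last and hold $(0,0)$.
\end{itemize}
The number $\sigma(z_i)-s_iz_i$ equals $\sigma(z_i)$ if $|z_i|\le\varepsilon$, and is zero otherwise. Hence, for $i<j$,
$$
\sigma(z_i)-s_iz_i=\sum_{k=1}^n\cl\bigl(y_k,K_0\,\sigma(1-|\nu_k-i|)\bigr).
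$$
We obtain $s_ia_i$ from $\xx$ and \eqref{eq:gate}. Row $j$ of \eqref{eq:true} and Lemma \ref{lem:mul} now give $z_j$ exactly, one summand at a time.

Next compute $\beta=H_\varepsilon(z_j,1)$ and $\mu=1-\beta-H_\varepsilon(-z_j,1)$. If neither test is ambiguous, then $\beta=s_j$, and $\mu$ is the indicator of $|z_j|\le\varepsilon$. Add $2^{-j}\beta$ to $P$. Going from the last slot to the first, update each slot register by
$$\rho\leftarrow\rho+\cl\bigl(\rho'-\rho,(K_0+M)\mu\bigr).$$
Here $\rho'$ is the corresponding register of the preceding slot; for the first slot we use the pair $(j,\sigma(z_j))$. This inserts the new pair if $\mu=1$ and changes nothing if $\mu=0$. No pair is lost, since there are at most $n$ insertions.

Let $u$ be the value computed for $z_M$. Then $u=f$ wherever $p=0$. Moreover, $p=0$ if no $|z_j|$ lies in $(\varepsilon,2\varepsilon)$. Take $\varepsilon=2^{-c}\varepsilon_0$ for $c=1,\dots,n+1$. The resulting intervals are disjoint and lie in $(0,\varepsilon_0)$, so at every point one of them contains no $|z_j|$. Lemma \ref{lem:glue} with $\delta=0$ yields a program for $f$.

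It has $3n+O(1)$ registers, and each of its $n+1$ runs has $O(M^2(n+M\Lambda))$ instructions. Lemma \ref{lem:local} completes the proof. \qed

\subsection{General biases}
Now any number of nodes may be close to zero at once, so their values cannot be kept in slots. We refine the pattern instead.

\paragraph{The sequence of patterns.}
Fix $\xx$ and $0<\varepsilon\le1/M$. Put $s^0=0$ and $r_0=r_1=1$. For $t\ge1$ define $s^t$ and $r_{t+1}$ as follows, writing $z^t$ for $z^{s^t}$. If $r_t>0$, determine the bits in order by
$$s^t_j=1\iff z^t_j>\varepsilon r_t .$$
This is well defined, since $z^t_j$ depends only on earlier bits. If $r_t=0$, put $s^t=s^{t-1}$. In both cases let $r_{t+1}=e(s^t)$. For every $t\ge1$,
\begin{equation}\label{eq:signs}
s^t_j=1\ \Rightarrow\ z^t_j\ge0,\qquad s^t_j=0\ \Rightarrow\ z^t_j\le\varepsilon r_t .
\end{equation}
When $r_t=0$, this follows from $e(s^{t-1})=0$. Therefore
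\begin{equation}\label{eq:decay}
r_{t+1}=\sum_{j:\,s^t_j=0}\sigma(z^t_j)\le M\varepsilon r_t\le r_t .
\end{equation}

The key fact is that a bit changes only at a node whose value is of the order of the current amplitude. With $K=2K_0+1$,
\begin{equation}\label{eq:flip}
s^t_i\ne s^{t-1}_i\ \Rightarrow\ |z^{t-1}_i|\le Kr_t .
\end{equation}
For $t=1$ this holds because $z^0=a$. For $t\ge2$, \eqref{eq:K0} gives
$$\|z^t-z^{t-1}\|_\infty\le K_0(r_{t+1}+r_t)\le2K_0r_t.$$
If the bit changes from $0$ to $1$, then \eqref{eq:signs} and \eqref{eq:decay} give $-2K_0r_t\le z^{t-1}_i\le r_t$. If it changes from $1$ to $0$, then \eqref{eq:signs} gives $0\le z^{t-1}_i\le(2K_0+\varepsilon)r_t$. This proves \eqref{eq:flip}.

\paragraph{The program.}
We store $s^t$ at amplitude $r_t$, in its own pair of registers $r_t,P_t$. A subroutine $E(t,j)$ returns $z^t_j$, provided that $s^0,\dots,s^{t-1}$ and the bits of $s^t$ before $j$ have been stored. For $t=0$ it returns $a_j$. For $t\ge1$ it evaluates row $j$ of \eqref{eq:update},
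$$
z^t_j=z^{t-1}_j+\sum_{i<j}G^{s^t}_{ji}\,(s^t_i-s^{t-1}_i)z^{t-1}_i ,
$$
one term at a time. It obtains $z^{t-1}_i$ by calling $E(t-1,i)$, and then forms
$$
v=\cl(z^{t-1}_i,Kr_t),\qquad y=\cl(v,Ks^t_ir_t)-\cl(v,Ks^{t-1}_ir_{t-1}).
$$
Since $|v|\le Kr_t\le Kr_{t-1}$, we have $y=(s^t_i-s^{t-1}_i)v$. By \eqref{eq:flip}, this equals $(s^t_i-s^{t-1}_i)z^{t-1}_i$. As $|y|\le Kr_t$, Lemma \ref{lem:mul} supplies $G^{s^t}_{ji}y$.

The main program has $D$ stages. In stage $t$, for $j=1,\dots,M$, it calls $E(t,j)$ and executes
$$
\beta\leftarrow H_\varepsilon(z^t_j,r_t),\qquad P_t\leftarrow P_t+2^{-j}\beta,\qquad
r_{t+1}\leftarrow r_{t+1}+\cl\bigl(\sigma(z^t_j),r_t-\beta\bigr).
$$
If the test is not ambiguous, then $\beta=s^t_jr_t$. This includes the case $r_t=0$. By \eqref{eq:signs}, the last instruction accumulates the sum in \eqref{eq:decay}. By induction, the program follows the sequence defined above until its first ambiguous test. Its output $u$ is the value computed for $z^D_M$, so \eqref{eq:K0} gives
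\begin{equation}\label{eq:out}
|u-f|\le K_0r_{D+1}\qquad\mbox{wherever }p=0 .
\end{equation}

Each level of the recursion needs $O(1)$ registers, so there are $n+O(D)$ in total. If $\tau_t$ is the largest length of $E(t,j)$, then $\tau_0=O(n)$ and $\tau_t\le M\tau_{t-1}+O(M^2\Lambda)$. Since $M\ge2$, the main program has $O(nM^{D+2}\Lambda)$ instructions.

\paragraph{Choice of the thresholds.}
We use the following fact, proved in Appendix \ref{app}.

\begin{lem}\label{lem:scales}
Let $\mathcal A$ be a finite set of affine functions on $\RR^n$. For all sufficiently small $\eta>0$, there are no $\xx\in\RR^n$ and $\ell_1,\dots,\ell_{n+2}\in\mathcal A$ with
$$0<|\ell_{i+1}(\xx)|\le\eta|\ell_i(\xx)|\qquad(i=1,\dots,n+1).$$
\end{lem}

Let $\mathcal A$ consist of the constant $1$ and all sums $\sum_{j\in J}z^s_j$, over all patterns $s$ and sets of nodes $J$. This set does not depend on $\varepsilon$. By \eqref{eq:decay}, every $r_t$ is the value at $\xx$ of a member of $\mathcal A$, and so is every $z^t_j$. Take $\eta\le1/M$ as in Lemma \ref{lem:scales}, and run the program with
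$$\varepsilon_c=\eta^{3c},\qquad c=1,\dots,(n+1)^2+1 .$$

We claim that at every $\xx$ some run has no ambiguous test. Let $\lambda_1$ be the largest of the nonzero numbers $|\ell(\xx)|$, $\ell\in\mathcal A$. Let $\lambda_{i+1}$ be the largest of them not exceeding $\eta\lambda_i$, as long as one exists. By Lemma \ref{lem:scales} there are at most $n+1$ numbers $\lambda_i$, and every nonzero $|\ell(\xx)|$ lies in some $(\eta\lambda_i,\lambda_i]$. The ratios of these values therefore lie in at most $(n+1)^2$ intervals
$$(\eta\lambda_i/\lambda_k,\ \eta^{-1}\lambda_i/\lambda_k).$$
The first ambiguous test of run $c$ gives such a ratio $z^t_j/r_t$ in $(\varepsilon_c,2\varepsilon_c)$. Ratios from two different runs differ by a factor greater than $\eta^{-3}/2\ge\eta^{-2}$, so they lie in different intervals. At most $(n+1)^2$ runs can thus be ambiguous, which proves the claim.

\begin{proof}[Proof of Theorem \ref{thm:error}]
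Take $D=1$. By \eqref{eq:decay}, $r_2\le M\varepsilon_c\le\eta$ in every run. By \eqref{eq:out}, the claim and Lemma \ref{lem:glue}, one program approximates $f$ uniformly within $K_0\eta$. It has $n+O(1)$ registers and $O(n^3M^3\Lambda)$ instructions, whatever the value of $\eta$. Apply Lemma \ref{lem:local} and let $\eta\to0$. The triangle inequality then gives \eqref{eq:estimate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(ii)]
Take $D=n+1$. By \eqref{eq:decay}, $r_{t+1}\le\eta r_t$ for all $t\ge1$. Lemma \ref{lem:scales}, applied to $r_1,\dots,r_{n+2}$, shows that $r_{n+2}=0$. By \eqref{eq:out}, each run returns $f(\xx)$ wherever its penalty vanishes. The claim and Lemma \ref{lem:glue} with $\delta=0$ give a program for $f$ with $O(n)$ registers and $O(n^3M^{n+3}\Lambda)$ instructions. Lemma \ref{lem:local} completes the proof.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:local} and \ref{lem:scales} and of Proposition \ref{prop:formula}}\label{app}

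\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $K$ exceed the absolute value of every register, at every step and every point of the cube. Each hidden layer holds the $m$ registers in some order, each increased by a known constant offset. In the first layer all offsets are $K$, and the weight matrix is diagonal.

In later layers, the biases remove the old offsets and add $K$, so that $\sigma$ acts as the identity. One such layer can exchange two neighboring registers, or perform a linear instruction on two neighbors, while copying the rest. An arbitrary linear instruction needs at most $m$ exchanges first. The instruction $\rho\leftarrow\sigma(\rho)$ is performed by one layer in which that node receives the new offset $0$. Finally, we move the result to the first position, and the output map subtracts its offset. All the weight matrices are tridiagonal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scales}]
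Any $n+2$ affine functions are linearly dependent. For each tuple in $\mathcal A^{n+2}$, fix a relation $\ell_i=\sum_{k>i}c_k\ell_k$, where the sum may be empty. Let $K\ge1$ bound $\sum_k|c_k|$ over these finitely many relations. The inequalities in the lemma would give $0<|\ell_i(\xx)|\le K\eta|\ell_i(\xx)|$, which is impossible for $\eta<1/K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:formula}]
A formula of size $\Phi$ can be rearranged to have depth $O(\log 2\Phi)$ \cite{Brent}. A formula $q$ of depth $h$ gives a sequence of at most $4^h$ updates on three registers with net effect $\rho\leftarrow\rho+q\rho'$. Each update adds to one register another one multiplied by a constant or a signed variable \cite{BC}. The number $G^s_{ji}$ is an entry of a product of at most $L$ matrices with entries $B_{lk}$ or $B_{lk}s_k$. So these updates can replace those in Lemma \ref{lem:mul}, which is the only source of $\Lambda$.

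For the converse, note that all nodes of $f_\theta$ are active when $\theta$ is positive. The slope of $f_\theta$ is then the product of its $L+1$ weight matrices. Shrink the open set of pairs $(\theta,x)$, one node at a time, until every pre-activation of the simulating network has constant sign or vanishes identically. On this set, the slope is also a product of $T+1$ matrices of size at most $w\times w$, with entries affine in $\theta$. The two products agree on an open set, and hence agree as polynomials.

Splitting the second product in halves recursively gives a formula with at most $(2w)^{\lceil\log_2(T+1)\rceil}$ leaves, each an affine function of $O(N^2L)$ variables. Setting the input and output weights of $f_\theta$ to unit vectors proves the bound on $\Phi(N,L-1)$. For bounded $w$ and polynomial $T$, this bound is polynomial.

Finally, consider our construction for Theorem \ref{thm:exact}(i) on a small neighborhood of a positive $\theta$. We may fix $\varepsilon_0$ below all pre-activations, so that no test is ambiguous, and we may fix all constants $K$ on this neighborhood. The entries of $\theta$ then enter only as coefficients of linear instructions. The parameters produced by Lemma \ref{lem:local} are thus affine in $\theta$. If $\Phi$ is polynomially bounded, this simulation has bounded width and polynomial depth.
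\end{proof}

\end{document}
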